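# Cutoff for the Gibbs sampler in sparse Bayesian infinite factor models

Claude

*Autonomous unpublished manuscript*

## Summary

We study how long the Gibbs sampler for the multiplicative gamma process factor model takes to forget its starting point as the truncation level $k$ grows. We show that its sweep through the shrinkage parameters is exactly the recursion for the partition function of a directed polymer, a variant of the log-gamma polymer of statistical physics. From this we prove that, for every fixed data set with $p$ variables, the sampler has total variation cutoff from a typical starting point at $\psi'(a_2)pk^2/4$ iterations. Here $\psi'$ is the trigamma function and $a_2$ is the shape of the gamma increments. The constant does not depend on the observations, the sample size or the local shrinkage prior. Limiting autocorrelations are found in closed form, allowing the dimension and sample size to grow. Updating $a_2$ slows the sampler by an unbounded factor, whereas one additional noncentred sweep reduces the number of iterations to a power of $\log k$.

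*Some key words:* Cutoff phenomenon; Directed polymer; Factor analysis; Gibbs sampling; Interweaving; Mixing time; Multiplicative gamma process.

## 1. Introduction

The multiplicative gamma process of Bhattacharya & Dunson (2011) is a standard prior for factor models with an unknown number of factors. It gives the $h$th column of the loadings a precision $\tau_h=\delta_1\cdots\delta_h$, with independent gamma increments $\delta_l$. Computation retains $k$ columns, with $k$ chosen generously, and uses a conjugate Gibbs sampler that updates the increments one at a time. The prior has been examined by Durante (2017) and has prompted alternatives such as that of Legramanti et al. (2020). We know of no bound on the mixing time of the sampler, and so of no account of what happens to it as the truncation approaches the infinite model.

Centred parameterizations of weakly identified hierarchical models are known to mix slowly (Papaspiliopoulos et al., 2007; Yu & Meng, 2011). Sharp results are available for certain conjugate two-component samplers (Diaconis et al., 2008), and Ascolani & Zanella (2024) give dimension-free bounds for two-level models with a fixed number of hyperparameters. Neither covers a growing sequence of dependent hyperparameters. The closest results concern cutoff, an abrupt fall of the total variation distance from one to zero. Caputo et al. (2022) prove cutoff at order $k^2\log k$ for the reversible single-site sampler of a random walk bridge with log-concave increments. Under the prior, $\log\tau_h$ is a random walk with such increments, but our dynamics are nonlocal and nonreversible. Elboim & Schmid (2022) prove cutoff for the totally asymmetric exclusion process with open boundaries by locating geodesics in last passage percolation.

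In this article we show that the factor model sampler behaves like the second of these systems. The column variances solve a linear recursion closely related to the log-gamma polymer of Seppäläinen (2012). Memory of the starting point travels towards the later columns at a deterministic speed and leaves through the last one. This gives cutoff with an explicit constant, for arbitrary data and although the posterior is not log-concave. Our proofs borrow the comparison of stationary solutions from Balázs et al. (2006) and Seppäläinen (2012), and the idea of transporting initial fluctuations along characteristics from Ferrari & Fontes (1994). Their theorems do not apply here, because the weights are inhomogeneous, strongly dependent across columns, and produced by the sampler itself.

## 2. The Gibbs sampler as a directed polymer

### 2·1. Model and sampler

The model with $k$ columns is
$$
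y_i=\Lambda\eta_i+\epsilon_i,\quad \eta_i\sim N_k(0,I_k),\quad \epsilon_i\sim N_p(0,\Sigma)\quad(i=1,\ldots,n),\tag{1}
$$
where $\Sigma=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. The prior is
$$
\begin{gathered}
\lambda_{jh}\mid\phi_{jh},\tau_h\sim N(0,\phi_{jh}^{-1}\tau_h^{-1}),\quad \phi_{jh}\sim\mathrm{Ga}(\nu/2,\nu/2),\quad \tau_h=\prod_{l\le h}\delta_l,\\
\delta_h\sim\mathrm{Ga}(a_h,1),\quad \sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma),
\end{gathered}\tag{2}
$$
with $a_h=a$ for all $h\ge2$. We assume that $\nu>2$, $a_1>1$ and $a>2$, so that $E(\lambda_{jh}^2)$ is proportional to $\rho^h$ with $\rho=1/(a-1)<1$. The hyperparameters are fixed, except in § 4·2. We allow $n=0$, in which case the posterior is the prior.

Let $\eta$ be the $n\times k$ matrix of factors, and let $\pi$ be the posterior of $\theta=(\Lambda,\Sigma,\eta,\phi,\delta)$. An iteration consists of Steps 1–5 of Bhattacharya & Dunson (2011, § 3·1), which draw $\Lambda,\Sigma,\eta,\phi,\delta_1,\ldots,\delta_k$ in turn from their full conditionals. Those of $\Lambda$ and $\eta$ are Gaussian, those of the $\sigma_j^{-2}$ are gamma, and
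$$
\phi_{jh}\mid-\sim\mathrm{Ga}\Big(\frac{\nu+1}2,\frac{\nu+\tau_h\lambda_{jh}^2}2\Big),\qquad
\delta_h\mid-\sim\mathrm{Ga}\Big(a_h+b_h,\ 1+\frac12\sum_{l=h}^k\frac{\tau_l}{\delta_h}\sum_{j=1}^p\phi_{jl}\lambda_{jl}^2\Big),\tag{3}
$$
where $b_h=p(k-h+1)/2$. We realize each draw in the usual way from fresh standard normal or unit-rate gamma variables, called innovations.

Write $P$ for the transition kernel, $\|\cdot\|_{\rm TV}$ for total variation distance and $\psi$ for the digamma function. Define
$$
\beta(t)=\int\|P^t(\theta,\cdot)-\pi\|_{\rm TV}\,\pi(d\theta),\qquad T=\psi'(a)pk^2/4.\tag{4}
$$
Thus $\beta(t)$ is the distance to equilibrium from a typical starting point. If $\theta^0,\theta^1,\ldots$ is the stationary chain, as we assume from now on, $\beta(t)$ is also the distance between the law of $(\theta^0,\theta^t)$ and $\pi\otimes\pi$. Noninteger iteration counts and column indices are rounded down.

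We let $k\to\infty$ in either of two regimes.

(F) The numbers $n$ and $p$ and the data are fixed and arbitrary.

(G) The numbers $n$ and $p$ may grow, with $\log\{(n+1)p\}=o(k)$. The data are generated from (1) and (2), and all probabilities and distances are averaged over the data.

Regime (G) includes truncation levels far below $p$.

### 2·2. Polymer representation

The full conditional of $\delta_h$ involves every other increment. It simplifies when written in terms of
$$
Z_h^t=\frac1{\tau_h^t},\qquad w_{jh}^t=\tau_h^{t-1}\phi_{jh}^t(\lambda_{jh}^t)^2,\qquad \Gamma_h^t=\frac12\sum_{l=h}^k\sum_{j=1}^pw_{jl}^t .
$$

**Proposition 1.** *Let $G_h^t\sim\mathrm{Ga}(a_h+b_h,1)$ be the innovation used to draw $\delta_h^t$. For any data,*
$$
Z_h^t=\frac{Z_{h-1}^t+\Gamma_h^tZ_h^{t-1}}{G_h^t},\qquad Z_0^t=1.\tag{5}
$$

Proofs are given in the Appendix. With $\Gamma_h^t=1$ and a common shape for the $G_h^t$, equation (5) would be the recursion of the log-gamma polymer.

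To find the law of the $\Gamma_h^t$, we first remove the influence of the data on the later columns. Put
$$
r=\big\lceil 8\log\{(n+1)pk\}/\log(1/\rho)\big\rceil=o(k),
$$
and call the columns $h>r$ the tail. The *reduced model* has the same parameters and prior, but only its first $r$ columns enter the likelihood. Under (G), its data are generated accordingly.

**Lemma 1.** *Assume (F) or (G) and fix $s>0$. The joint law of the data and $(\theta^0,\ldots,\theta^{sT})$ is within $o(1)$ in total variation of its counterpart in the reduced model. The same holds for the data and two independent posterior draws.*

Let $X$ consist of $\Sigma$ and all variables belonging to the first $r$ columns. The local parameters $\phi_{jh}^t$ are autocorrelated even in the tail, but the next lemma shows that the $w_{jh}^t$ are not. It is an analogue of Burke's theorem for queues, and explains why $\nu$ is absent from our limits.

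**Lemma 2.** *In the reduced model, the sequences $(\phi_{jh}^0,w_{jh}^1,\phi_{jh}^1,\ldots)$ with $h>r$ are mutually independent. They are independent of the data, $X^0$, $\delta^0$ and the innovations used for $X$ and $\delta$. For each sequence and each $t$,*

(i) *$w^1,\ldots,w^t,\phi^t$ are independent, and each $w^i$ is $\chi^2_1$;*

(ii) *the joint law of $(\phi^0,w^1,\ldots,w^t)$ and $\phi^t$ is within $C(\nu-1)^{-t}$ of the product of their laws, where $C$ depends only on $\nu$.*

Iterating (5) over the tail expresses $Z_h^t$ as a sum over lattice paths ending at $(h,t)$, each step of which increases the column or the iteration by one. A path begins at a source, which is either $(l,0)$ with $l>r$ or $(r,u)$ with $u\ge1$, and visits no other source. It contributes the value of $Z$ at its source times a weight. The weight has a factor $1/G$ for each later site and a factor $\Gamma$ for each step in time.

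Let $Q_h^t(l)$ be the proportion of $Z_h^t$ contributed by the source $(l,0)$, for $l>r$, and let $Q_h^t(r)$ be the proportion contributed by all the sources $(r,u)$. The probability distribution $Q_h^t$ records which initial columns are remembered. Define
$$
m(x,s)=\max\big[0,\ 1-\{(1-x)^2+s\}^{1/2}\big].
$$

**Proposition 2.** *Consider the reduced model under (F) or (G), and fix $s_0>0$ and $\epsilon\in(0,1)$. There is $c>0$ such that, with probability tending to one, for all $r<h\le k$ and $1\le t\le s_0T$,*
$$
Q_h^t\big\{l:|l/k-m(h/k,t/T)|>\epsilon\big\}\le e^{-ck},
$$
*and also $Q_h^t(r)\ge1-e^{-ck}$ whenever $t\ge(1+\epsilon)T$.*

The function $m$ corresponds to spending $\psi'(a)b_h$ iterations in column $h$. The sum of these times over all columns is asymptotic to $T$.

## 3. Convergence of the sampler

### 3·1. Autocorrelations

We return to the original model. Since $\log\delta_h$ has prior mean $\psi(a)$ and variance $\psi'(a)$ for $h\geq 2$, we standardize the column precisions as
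$$
H_s(x)=\{k\psi'(a)\}^{-1/2}\{\log\tau_{xk}^{sT}-xk\psi(a)\}.
$$

**Theorem 1.** *Assume (F) or (G), and fix $x,y\in(0,1]$ and $s>0$. Then $\{H_0(y),H_s(x)\}$ converges in distribution to a centred normal vector with variances $y$ and $x$ and covariance $\min\{y,m(x,s)\}$.*

For the last column, the limiting autocorrelation at lag $sT$ is $\max(0,1-s^{1/2})$, which reaches zero at a finite lag. More generally, column $h=xk$ loses its correlation with the starting point after $\psi'(a)ph(2k-h)/4$ iterations. Raising the truncation level therefore slows the earlier columns as well.

### 3·2. Cutoff in total variation

Let $\beta^*(t)$ be the total variation distance, given the data, between the joint law of $(\delta_{r+1}^0,\ldots,\delta_k^0)$ and $\theta^t$ and the product of their laws. It measures how much the whole state remembers of the initial tail increments, and $\beta^*(t)\le\beta(t)$.

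**Theorem 2.** *Under (F) or (G), $\beta^*(sT)\to1$ for $0<s<1$ and $\beta^*(sT)\to0$ for $s>1$.*

For fixed data, we show that the columns which interact with the likelihood forget their starting values within $O(k^{3/2})$ iterations. This leads to our main result.

**Theorem 3.** *For every fixed data set, as $k\to\infty$,*
$$
\beta\{s\,\psi'(a)pk^2/4\}\longrightarrow
\begin{cases}1,&0<s<1,\\0,&s>1.\end{cases}
$$

To indicate the scale, the gene expression example of Bhattacharya & Dunson (2011) has $p=7400$. Their default initial truncation $5\log p$ is then about 45, and $a=3$ gives $T\approx1{\cdot}5\times10^6$, against a run length of 25 000. This comparison is only suggestive, because (G) requires $k/\log p\to\infty$ and we do not analyse their adaptive deletion of columns.

The theorems concern typical starting points and the whole state. A particular functional, such as the covariance matrix, may equilibrate sooner. Under (G) we claim no upper bound for $\beta$, since the leading columns may then mix slowly.

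## 4. Modifications of the sampler

### 4·1. Blocking the increments

The increments are strongly dependent given the loadings, so drawing them jointly might be expected to help. In the simplest case it does the opposite.

**Proposition 3.** *Let $n=0$, fix $p$, and replace the sweep through $\delta_1,\ldots,\delta_k$ by an exact draw from their joint full conditional. Then $\liminf_k\beta(sT)>0$ for every $s>0$.*

After $2T$ iterations the original sampler has reached equilibrium in the limit, while the blocked sampler has not done so after any fixed multiple of $T$.

### 4·2. Updating the hyperparameters

Step 6 of the original algorithm updates $a_1$ and $a_2$. This removes the cutoff at order $k^2$.

**Proposition 4.** *Assume (F), and give $(a_1,a_2)$ a prior density with compact support in $(1,\infty)\times(2,\infty)$. End each iteration with any update of $(a_1,a_2)$ that depends only on $(a_1,a_2,\delta)$ and preserves their full conditional. Then $\beta(sk^2)\to1$ for every $s>0$.*

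### 4·3. Interweaving

A remedy is provided by the interweaving strategy of Yu & Meng (2011). With the hyperparameters fixed, let $z_{jl}=(\phi_{jl}\tau_l)^{1/2}\lambda_{jl}$. End each iteration by redrawing $\delta_1,\ldots,\delta_k$ in turn, each given the other increments and $(z,\Sigma,\eta,\phi)$, and then recomputing $\Lambda$. The required univariate densities are proportional to $\delta^{a_h-1}\exp(-\delta-A\delta^{-1}+B\delta^{-1/2})$, where $A\ge0$ and $B$ depend on the conditioning variables.

**Proposition 5.** *Under (F), the interweaved sampler satisfies $\beta\{(\log k)^{11}\}\to0$.*

We have not tried to optimize the exponent.

## Appendix

### Proofs

The letters $C$ and $c$ denote positive constants that do not depend on $k$. Under (F) they may depend on the data. Matrix norms are Frobenius norms. Differentiating the gamma density with respect to its log rate gives the bound
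$$
\|\mathrm{Ga}(\alpha,x)-\mathrm{Ga}(\alpha,x')\|_{\rm TV}\le\alpha^{1/2}|\log(x/x')|.\tag{A1}
$$

*Proof of Proposition 1.* When $\delta_h$ is updated at iteration $t$, the current value of $\tau_l/\delta_h$ for $l\ge h$ is $\tau_{h-1}^t\tau_l^{t-1}/\tau_h^{t-1}$. By (3),
$$
\delta_h^t=G_h^t/(1+\tau_{h-1}^tZ_h^{t-1}\Gamma_h^t).
$$
Substitute this into $Z_h^t=Z_{h-1}^t/\delta_h^t$. □

*Proof of Lemma 1.* Let $\pi_0$ be the prior, $\tilde\pi$ the reduced posterior, and $R$ the contribution of the tail to $\eta\Lambda^{\rm T}$. Under $\pi_0$, the matrix $R$ is independent of $\Sigma$, and $E\|R\|^2\le Cnp\rho^r$.

Under (F), the likelihood is at most $\prod_j\sigma_j^{-n}$. It is Lipschitz in $\eta\Lambda^{\rm T}$ with constant $(\prod_j\sigma_j^{-n})\max_j\sigma_j^{-1}$, which has finite prior mean. Both marginal likelihoods are bounded away from zero, because the prior second moment of $\|\eta\Lambda^{\rm T}\|$ is bounded in $k$. Hence
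$$
\|\pi-\tilde\pi\|_{\rm TV}\le C(np\rho^r)^{1/2},\qquad d\tilde\pi/d\pi_0\le C\prod_j\sigma_j^{-n}.\tag{A2}
$$
Under (G), the two laws of the data given $\theta$ are within $\|R\Sigma^{-1/2}\|$ of each other. The first bound in (A2) therefore holds for the joint laws of the data and $\theta$. In this case we work with those joint laws, treating the data as a block that is never updated.

For any block, the triangle inequality shows that the mean distance between its two full conditionals is at most $2\|\pi-\tilde\pi\|_{\rm TV}$. Couple the initial states, and then each of the $O(pk^3)$ updates, maximally. The probability of any disagreement is $O\{pk^3(np\rho^r)^{1/2}\}=o(1)$. Taking all of $\theta$ as one block proves the last assertion. □

*Proof of Lemma 2.* Fix $j$ and $h>r$, and put $u^t=\tau_h^{t-1}(\lambda_{jh}^t)^2$. Then $u^t$ is a squared normal innovation divided by $\phi^{t-1}$, and $\phi^t$ is a fresh $\chi^2_{\nu+1}$ variable divided by $\nu+u^t$. The sequence thus depends only on $\phi^0$ and its own innovations, which proves the independence assertions.

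It is also a stationary two-block Gibbs sampler for the law under which $\phi\sim\mathrm{Ga}(\nu/2,\nu/2)$ and $\phi u\sim\chi_1^2$ are independent. Such a sampler has the same transitions in reverse time. We can therefore generate it backwards from $\phi^t$, using independent $w^i\sim\chi_1^2$ and $g^i\sim\chi^2_{\nu+1}$, by
$$
1/\phi^{i-1}=(\nu+w^i/\phi^i)/g^i\quad(i=t,\ldots,1).
$$
This proves (i).

For (ii), run a second backward chain from an independent copy $\bar\phi^t$, with the same $w^1,\ldots,w^t$ and $g^2,\ldots,g^t$. Since $E(w^i/g^i)=1/(\nu-1)$ and $E(1/\phi^t)<\infty$,
$$
E|1/\phi^1-1/\bar\phi^1|\le C(\nu-1)^{-t}.
$$
By (A1), the last draws can be coupled so that $\phi^0=\bar\phi^0$ except with probability $C(\nu-1)^{-t}$. The vector $(\bar\phi^0,w^1,\ldots,w^t)$ has the required marginal law and is independent of $\phi^t$. □

*Proof of Proposition 2.* All $o_p$ terms in this proof are uniform over columns and over $t\le s_0T$. The law of $\delta^t$ is the prior under (G), and by (A2) it is at most a constant multiple of the prior under (F). Since $\log T=o(k)$, Chernoff's inequality and a union bound give
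$$
\log Z_h^t=-h\psi(a)+o_p(k).\tag{A3}
$$

We first construct a second stationary solution of (5). Fix $v$ with $0<|v|\le1$, put $\omega=2v/(pk)$, and define $a_h^*$ by $\psi(a_h^*+b_h)=\psi(a+b_h)+\omega$. Because $1/\psi'(\alpha)=\alpha+O(1)$ and $|\omega|b_h\le|v|$,
$$
a_h^*=a+\omega b_h+O(|\omega|).\tag{A4}
$$
Let $G_h^{*t}$ be the quantile of $\mathrm{Ga}(a_h^*+b_h,1)$ at the same probability level as $G_h^t$. Let $Z^*$ solve (5) on the tail with these variables and the same $\Gamma_h^t$, with boundary values $Z_r^{*t}=1$ and fresh independent initial increments $\mathrm{Ga}(a_h^*,1)$. Proposition 1 and Lemma 2 do not require equal shapes, so $Z^*$ has the law of a stationary sampler with $k-r$ columns and no data. As for (A3),
$$
\log Z_h^{*t}=-\sum_{i=r+1}^h\psi(a_i^*)+o_p(k).\tag{A5}
$$

We next compare the path weights. The variables $\zeta_h^t=\omega^{-1}\log(G_h^{*t}/G_h^t)$ are independent and nonnegative, with mean one. We claim that $E\exp(c\zeta_h^t)\le C$.

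Let $U$ be the logarithm of a $\mathrm{Ga}(\alpha,1)$ variable. Its density $f$ is log-concave, with mean $\mu=\psi(\alpha)$ and variance $\sigma^2=\psi'(\alpha)$. For every log-concave density, $f(\mu)\ge c/\sigma$ and $E\exp(c|U-\mu|/\sigma)\le C$ with universal constants (Lovász & Vempala, 2007, § 5). The derivative with respect to $\alpha$ of a quantile $u$ of $U$ is
$$
\kappa_\alpha(u)=\frac1{f(u)}\int_u^\infty(x-\mu)f(x)\,dx=\frac1{f(u)}\int_{-\infty}^u(\mu-x)f(x)\,dx.
$$
By log-concavity, $\mathrm{pr}(U>u)/f(u)$ is nonincreasing, so it is at most $C\sigma$ for $u\ge\mu$. Integration by parts gives $\kappa_\alpha(u)\le C\sigma(\sigma+|u-\mu|)$, and the case $u<\mu$ is symmetric. Now $\zeta_h^t$ is an average of $\kappa_\alpha/\psi'(\alpha)$ over $\alpha$ between $a+b_h$ and $a_h^*+b_h$, with weights proportional to $\psi'(\alpha)$. Jensen's inequality proves the claim.

A path has at most $s_0T+k$ sites after its source. By Bernstein's inequality, for fixed $\epsilon'>0$ the sum of $\zeta-1$ along it exceeds $\epsilon'T$ in absolute value with probability at most $2e^{-cT}$. A path is determined by its ends and the times at which it changes column, so there are only $\exp\{O(k\log T)\}=e^{o(T)}$ paths. Since $\omega T=O(k)$, replacing $G$ by $G^*$ multiplies the weight of a path with $N$ such sites by $\exp\{-\omega N+o_p(k)\}$, uniformly over paths.

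Paths from $(l,0)$ to $(h,t)$ have $N=t+h-l$, and $|\omega|k\le2$. Hence, for $r<l\le h$,
$$
Z_h^{*t}\ge(Z_l^{*0}/Z_l^0)\,Q_h^t(l)\,Z_h^t\exp\{-\omega t+o_p(k)\}.
$$
If $v>0$, this also holds for $l=r$, since the corresponding paths have $N\le t+k$ and all boundary values are $\exp\{o_p(k)\}$. Using (A3)–(A5),
$$
\begin{aligned}
\log Q_h^t(l)&\le\omega t-\sum_{i=l+1}^h\{\psi(a_i^*)-\psi(a)\}+o_p(k)\\
&\le\tfrac12k\psi'(a)v\Delta+Cv^2k+o_p(k),
\end{aligned}
$$
where $\Delta=t/T+(1-h/k)^2-(1-l/k)^2$ and $C$ does not depend on $v$.

Apply this with one small positive and one small negative value of $v$. With probability tending to one, $Q_h^t(l)\le e^{-ck}$ whenever $l>r$ and $|\Delta|\ge\epsilon^2$, or $l=r$ and $\Delta\le-\epsilon^2$. The inequality $|l/k-m(h/k,t/T)|>\epsilon$ implies that $|\Delta|\ge\epsilon^2$. When $l=r=o(k)$, it also implies that $m(h/k,t/T)>l/k$, so that $\Delta<0$. Finally, $t\ge(1+\epsilon)T$ implies that $\Delta\ge\epsilon$ for every $l$. Summing over $l$ and reducing $c$ proves both assertions. □

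By Lemma 1, it suffices to prove Theorems 1–3 in the reduced model, which we now use. Let $W$ consist of $X$ and the tail of $\phi$. By Proposition 1 and the proof of Lemma 2, the sequence $(W^t)$ and the tail weights are functions of $W^0$, the data and the innovations alone.

*Proof of Theorem 1.* Replace $H_s(x)$ by
$$
\{k\psi'(a)\}^{-1/2}\sum_{r<l\le xk}\{\log\delta_l^{sT}-\psi(a)\},
$$
which changes it by $o_p(1)$ because $r=o(k)$. At each fixed iteration the summands are independent and identically distributed. Let $\mathcal G$ be generated by the data, $W^0$ and the innovations. It is independent of the initial tail increments.

Put $m=m(x,s)$ and $F=H_s(x)-H_0(m)$. The path expansion gives, for $l>r$,
$$
\frac{\partial F}{\partial\log\delta_l^0}=\{k\psi'(a)\}^{-1/2}\big[Q_{xk}^{sT}\{l,\ldots,k\}-1(l\le mk)\big].
$$
The bracket is bounded by one. On the event in Proposition 2, it is exponentially small unless $|l/k-m|\le\epsilon$. As $\epsilon$ is arbitrary, $E\|\nabla F\|^2\to0$.

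A product of copies of a log-concave law on the line satisfies the Poincaré inequality $\mathrm{var}(F)\le CE\|\nabla F\|^2$, with $C$ free of the dimension (Bobkov, 1999). Applying it conditionally on $\mathcal G$ yields
$$
H_s(x)=H_0\{m(x,s)\}+R(x)+o(1)\quad\text{in }L^2,\tag{A6}
$$
where $R(x)=E(F\mid\mathcal G)$ is independent of $H_0$. By the central limit theorem, $\{H_0(y),H_0(m)\}$ has a Brownian limit and $H_s(x)$ has limit $N(0,x)$. Dividing characteristic functions shows that $R(x)$ has limit $N(0,x-m)$, and the result follows. □

*Proof of Theorem 2.* Let $s<1$ and $d=1-s^{1/2}$, and retain the modified definition of $H$. Fix $N$ and choose $0<x_0<\cdots<x_N=1$ with $m(x_i,s)=id/N$. Put
$$
A_i=H_0(id/N)-H_0\{(i-1)d/N\},\quad B_i=H_s(x_i)-H_s(x_{i-1}),\quad S=\sum_{i=1}^NA_iB_i.
$$
The $A_i$ are independent and centred, $E(A_i^2)\to d/N$, and $\sum_iE(B_i^2)\le1$. If $\theta^0$ and $\theta^{sT}$ are replaced by independent posterior draws, then $E(S^2)\le d/N+o(1)$.

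Along the chain, (A6) gives $B_i=A_i+R_i+o(1)$ in $L^2$, with $(R_i)$ independent of $(A_i)$. Hence $\sum_iE(R_i^2)\le1+o(1)$ and $E\{(\sum_iA_iR_i)^2\}\le d/N+o(1)$. Also, $\sum_iA_i^2$ converges in distribution to $d\chi_N^2/N$. By Chebyshev's inequality, the event $S>d/2$ shows that $\liminf\beta^*(sT)\ge1-C/N$, with $C$ free of $N$. Let $N\to\infty$.

Now let $s>1$. Consider two stationary chains with common innovations, on the event that their initial values of $W$ agree. They then share $W^t$, the tail weights and the boundary values $Z_r^t$, and so share the boundary contribution to each $Z_h^t$. Apply Proposition 2 to each chain at iteration $\lfloor sT\rfloor-1$. With probability tending to one, all their column precisions agree up to factors $1+O(e^{-ck})$.

Couple the draws of the next iteration maximally, one at a time. As long as the earlier draws agree, the two conditional laws are identical, or are centred normal or gamma laws whose scales have ratio $1+O(e^{-ck})$. By (A1), applied to squares in the normal case, the probability of any disagreement is $O(pk^2e^{-ck})=o(1)$. Thus the chains coincide at iteration $sT$, apart from an event of probability $o(1)$.

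Start the chains with the same $W^0$ and independent tail increments. Given the data, the second chain is independent of the initial tail increments of the first. Hence $\beta^*(sT)\to0$. □

The proof of Theorem 3 needs one further lemma. It combines entropy dissipation with a path argument in the spirit of Diaconis & Stroock (1991).

**Lemma 3.** *In the reduced model under (F), $(X^t)$ is a Markov chain. At $t=\lceil k^{3/2}\rceil$, the law of $(X^0,X^t)$ is within $o(1)$ of the product of its marginals.*

*Proof of Lemma 3.* Here $r$ is of order $\log k$. Put $b=b_{r+1}$ and $\xi^t=\Gamma_{r+1}^t/\tau_r^{t-1}$. By Lemma 2, the $\Gamma_{r+1}^t$ are independent $\mathrm{Ga}(b,1)$ variables. Comparison with (3) shows that $V=(X,\xi)$ follows a Gibbs sampler with the $r+5$ blocks $\Lambda,\Sigma,\eta,\phi,\xi,\delta_1,\ldots,\delta_r$, all restricted to the first $r$ columns. Its target $\mu$ is the posterior of $X$ together with $\xi\mid X\sim\mathrm{Ga}(b,\tau_r)$. Let $\mu_0$ be the corresponding prior.

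*Step 1.* Let $I_t$ be the mutual information of $V^0$ and $V^t$. Take densities with positive variables on the log scale. Every intermediate state of a sweep has law $\mu$, and $E_\mu\log\mu\ge E_\mu\log\mu_0$, so
$$
I_1\le\sum_iE_\mu\log\mu(V_i\mid V_{-i})-E_\mu\log\mu_0(V).
$$
The $O(r)$ gamma conditionals have shapes $O(k)$, so their densities are at most $Ck^{1/2}$. The two Gaussian conditionals have dimension $O(r)$, and by (A2) the traces of their precision matrices have means at most $e^{Cr}$. By Jensen's inequality they contribute at most $Cr^2$. Again by (A2), $-\log\mu_0(V)$ is a sum of $O(r)$ terms, each with mean at most $Cr$. Thus $I_1\le Cr^2$.

Since $I_t$ is nonincreasing, some $1\le t\le\lceil k^{3/2}\rceil$ has $I_t-I_{t+1}\le Cr^2k^{-3/2}$. It suffices to prove the result for this $t$. Let $f$ be the density of $(V^0,V^t)$ relative to $\mu\otimes\mu$, and let $E_i$ integrate out block $i$ of the second argument under its full conditional. Put $f_0=f$ and $f_i=E_if_{i-1}$. The Kullback–Leibler divergences of $f_{i-1}$ from $f_i$ sum to $I_t-I_{t+1}$, so Pinsker's inequality gives $\|f_i-f_{i-1}\|_1\le Crk^{-3/4}$. Since $\|f-E_if\|_1\le\|f-f_i\|_1+\|f-f_{i-1}\|_1$, the function $D=\sum_i|f-E_if|$ satisfies
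$$
\|D\|_1\le Cr^3k^{-3/4}.\tag{A7}
$$
If $v$ and $v'$ differ in only one block, then
$$
|f(v_0,v)-f(v_0,v')|\le D(v_0,v)+D(v_0,v').\tag{A8}
$$

*Step 2.* Use the coordinates $\Sigma,\eta,\phi,\delta$, together with $z_{jh}=(\phi_{jh}\tau_h)^{1/2}\lambda_{jh}$ and $\gamma=\tau_r\xi$. These are independent under $\mu_0$. Join independent draws $V$ and $V'$ from $\mu_0$ as follows.

First replace $\Sigma,\eta,z,\gamma$ by their primed values, using four single-block moves. Then move each $\log\phi_{jh}$, followed by $\log\delta_1,\ldots,\log\delta_r$, to its primed value in $\lceil k^{2/3}\rceil$ equal steps, keeping $z$ and $\gamma$ fixed. Each step takes at most three single-block moves: change the coordinate with $\Lambda$ and $\xi$ fixed, rescale $\Lambda$, and rescale $\xi$. The route has $O(rk^{2/3})$ vertices.

Let $\mathcal A_M$ be the event that

(a) $M^{-1}\le d\mu/d\mu_0\le M$ at every vertex;

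(b) every step has size at most $k^{-3/5}$, while $\|z'\|^2\le k^{3/5}$ and $|\gamma'-b|\le k^{3/5}$.

Condition (b) holds with probability tending to one. Write $\eta_{\cdot h}$ for column $h$ of $\eta$. At every vertex, $\|\eta\Lambda^{\rm T}\|$ is at most
$$
\sum_{j,h}(\|\eta_{\cdot h}\|+\|\eta'_{\cdot h}\|)(|z_{jh}|+|z_{jh}'|)\{\phi_{jh}^{-1/2}+(\phi'_{jh})^{-1/2}\}\sum_{i=0}^h(\tau_i'\tau_h/\tau_i)^{-1/2},
$$
where $\tau_0=\tau_0'=1$. This has mean at most $C\sum_h(h+1)\rho^{h/2}\le C$. Also, $\Sigma$ takes only two values along the route, and the marginal likelihood is bounded above and away from zero. Hence
$$
\lim_{M\to\infty}\limsup_{k\to\infty}\mathrm{pr}(\mathcal A_M^c)=0.\tag{A9}
$$
By (A2), $d\mu/d\mu_0$ is bounded in $L^2(\mu_0)$. Therefore (A9) also holds when $V$ and $V'$ are drawn independently from $\mu$.

*Step 3.* We show that, for endpoints drawn from $\mu_0$, the law of each vertex restricted to (b) is at most $C\mu_0$. Let $g$ be the log-concave prior density of the coordinate being moved. At fraction $u\le1/2$ of its journey, that coordinate has density
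$$
\int g(x-uy)\,g\{x+(1-u)y\}\,dy\le g(x)\int g(x-uy)^u\,g\{x+(1-u)y\}^{1-u}\,dy\le Cg(x),
$$
because $g$ is bounded and $g^{1/2}$ is integrable. The case $u>1/2$ is symmetric. This deals with the vertices at which a step has been completed.

Within a step of signed size $\epsilon$, some entries of $z'$ are multiplied by $e^{\epsilon/2}$, and $\gamma'$ may be multiplied by $e^\epsilon$. Given $\phi,\phi',\delta,\delta'$, the resulting log density ratio is
$$
O\{|\epsilon|(r+\|z'\|^2+|\gamma'-b|)+b\epsilon^2\},
$$
which is bounded under (b). This proves the assertion. Restricted to $\mathcal A_M$, the law of each vertex is therefore at most $CM\mu$.

*Step 4.* Draw $V^0$, $V$ and $V'$ independently from $\mu$. On $\mathcal A_M$, replacing the law of $(V,V')$ by $\mu_0\otimes\mu_0$ costs at most a factor $M^2$. Summing (A8) along the route and using (A7),
$$
E\{|f(V^0,V)-f(V^0,V')|;\mathcal A_M\}\le CM^3r^4k^{2/3-3/4}\to0.
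$$
The function $f$ integrates to one in each argument. By Jensen's inequality, the distance of $(V^0,V^t)$ from independence is
$$
E\{f(V^0,V)-1\}_+\le E\{f(V^0,V)-f(V^0,V')\}_+\le o(1)+E\{f(V^0,V);\mathcal A_M^c\}.
$$
The last term equals $\mathrm{pr}(\mathcal A_M^c)$, so (A9) completes the proof. □

*Proof of Theorem 3.* The case $s<1$ follows from Theorem 2. Let $s>1$ and $t_0=k+\lceil k^{3/2}\rceil$.

By Lemma 2(ii), changing the joint law by $O\{k(\nu-1)^{-k}\}$ makes the tail of $\phi^k$ independent of $(W^0,X^k)$. Lemma 2(i) then shows that $X$ follows the Markov chain of Lemma 3 from iteration $k$ to iteration $t_0$, and that the tail of $\phi^{t_0}$ is independent of $(W^0,X^{t_0})$. By Lemma 3, the law of $W^{t_0}$ given $W^0$, which is also its law given $\theta^0$, is on average within $o(1)$ of the stationary law.

Two chains with independent stationary starting points can therefore be coupled so that their values of $W^{t_0}$ agree with probability tending to one. Continue with the coupling in the proof of Theorem 2. Since $t_0=o(T)$, the chains coincide by iteration $sT$ with probability tending to one. Given both starting points, each chain has its correct law, so convexity of total variation distance gives $\beta(sT)\to0$. □

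*Proof of Proposition 3.* With $n=0$, Lemma 2 applies to every column. Hence $(\tau^t)$ is the marginal chain of a two-block Gibbs sampler for $\tau$ and $S=(S_1,\ldots,S_k)$, where the $S_h=\sum_j\phi_{jh}\lambda_{jh}^2/2$ are independent $\mathrm{Ga}(p/2,\tau_h)$ variables given $\tau$. Its transition operator is self-adjoint and nonnegative (Liu et al., 1994).

Let $F=\sum_h\log\tau_h$, whose variance is asymptotic to $\psi'(a)k^3/3$. We have
$$
E\{\mathrm{var}(F\mid S)\}\le\mathrm{var}\Big(F+\sum_h\log S_h\Big)=k\psi'(p/2),
$$
so the lag-one autocorrelation of $F$ is at least $1-C/k^2$. By the spectral theorem and Jensen's inequality, its autocorrelation at lag $sT$ is at least $(1-C/k^2)^{sT}$, which is bounded away from zero. The standardized fourth moment of $F$ is bounded, so the Cauchy–Schwarz inequality bounds this autocorrelation by $C\beta(sT)^{1/2}$. □

*Proof of Proposition 4.* Define $r$ using the smallest value of $a_2$ in the support. The extra update has the same kernel in both models, so Lemma 1 still applies and we use the reduced model. Write $a=a_2^0$, and realize $G_h^t$ as the quantile of $\mathrm{Ga}(a_2^{t-1}+b_h,1)$ at a fresh uniform variable.

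For small $\epsilon>0$, let $Z^+$ and $Z^-$ be stationary solutions of (5) on the tail, given $a$, with increment shapes $a+\epsilon$ and $a-\epsilon$. They use boundary value one, the same $\Gamma_h^t$ and the same uniform variables. Choose $c_0>0$ so that $c_0k^2\le T/9$ for all the shapes concerned. Since $m(1,1/9)=2/3$, Proposition 2 shows that, with probability tending to one, their source distributions $Q^\pm$ at $(k,t)$ give mass at least $1-e^{-ck}$ to $l\ge k/2$, for all $t\le c_0k^2$. As in (A3), stationarity gives, uniformly,
$$
\log Z_h^t=-h\psi(a_2^t)+o_p(k),\qquad \log Z_h^{\pm,t}=-h\psi(a\pm\epsilon)+o_p(k).
$$

Suppose that $|a_2^u-a|\le\epsilon$ for all $u<t$. Path weights decrease as the shapes increase, so
$$
\begin{aligned}
Z_k^t&\le Z_k^{-,t}\sum_lQ^-(l)\exp[-l\{\psi(a)-\psi(a-\epsilon)\}+o_p(k)]\le Z_k^{-,t}e^{-ck},\\
Z_k^t&\ge Z_k^{+,t}\sum_lQ^+(l)\exp[l\{\psi(a+\epsilon)-\psi(a)\}+o_p(k)]\ge Z_k^{+,t}e^{ck}.
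\end{aligned}
$$
It follows that $\psi(a-\epsilon)<\psi(a_2^t)<\psi(a+\epsilon)$. By induction, $|a_2^t-a_2^0|\le\epsilon$ for all $t\le c_0k^2$, with probability tending to one.

By stationarity, this extends over any fixed number of such intervals, so $a_2^{sk^2}-a_2^0\to0$ in probability. In contrast, (A2) bounds the posterior density of $a_2$ by a constant multiple of its prior density. The probability that two independent posterior draws lie within $\epsilon$ of each other therefore tends to zero with $\epsilon$, uniformly in $k$. □

*Proof of Proposition 5.* The new draws are Gibbs updates in different coordinates, so Lemma 1 still applies. In the reduced model they replace the tail increments by fresh prior draws. Lemma 2 is unaffected, with $w^t$ defined before the new draws. The chain in Lemma 3 gains $r$ updates, each of which redraws one $\delta_h$ with $z$ and $\gamma$ fixed. These cannot increase $I_1$.

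Put $t_1=\lfloor(\log k)^{11}/3\rfloor$, and include the new updates in $D$. Step 1 of the proof of Lemma 3 gives $\|D\|_1\le Cr^3t_1^{-1/2}$ at some $t\le t_1$. In Step 2, each $\delta_h$ can now be replaced in a single move. Move each $\log\phi_{jh}$ in $r$ steps, and replace (b) by the conditions that all these steps have size at most $r^{-1/2}$ and that $\max_{j,h}(z'_{jh})^2\le r^{1/2}$. These hold with probability tending to one. Each such step rescales only one entry of $z'$, so Step 3 remains valid.

The route now has $O(r^2)$ vertices, and $r^5t_1^{-1/2}\to0$. Hence Lemma 3 holds at time $t_1$. Since also $k(\nu-1)^{-t_1}\to0$, the argument for Theorem 3 shows that $W^{2t_1}$ is within $o(1)$ of being independent of $\theta^0$. The tail increments at that iteration are independent of both. Together with $W^{2t_1}$, they determine the law of the next state, so $\beta(2t_1+1)\to0$. □

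## References

Ascolani, F. & Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* **52**, 869–94.

Balázs, M., Cator, E. & Seppäläinen, T. (2006). Cube root fluctuations for the corner growth model associated to the exclusion process. *Electron. J. Prob.* **11**, 1094–132.

Bhattacharya, A. & Dunson, D. B. (2011). Sparse Bayesian infinite factor models. *Biometrika* **98**, 291–306.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Prob.* **27**, 1903–21.

Caputo, P., Labbé, C. & Lacoin, H. (2022). Spectral gap and cutoff phenomenon for the Gibbs sampler of ∇φ interfaces with convex potential. *Ann. Inst. H. Poincaré Prob. Statist.* **58**, 794–826.

Diaconis, P., Khare, K. & Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* **23**, 151–78.

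Diaconis, P. & Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Prob.* **1**, 36–61.

Durante, D. (2017). A note on the multiplicative gamma process. *Statist. Prob. Lett.* **122**, 198–204.

Elboim, D. & Schmid, D. (2022). Mixing times and cutoff for the TASEP in the high and low density phase. arXiv:2208.08306.

Ferrari, P. A. & Fontes, L. R. G. (1994). Current fluctuations for the asymmetric simple exclusion process. *Ann. Prob.* **22**, 820–32.

Legramanti, S., Durante, D. & Dunson, D. B. (2020). Bayesian cumulative shrinkage for infinite factorizations. *Biometrika* **107**, 745–52.

Liu, J. S., Wong, W. H. & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Lovász, L. & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algor.* **30**, 307–58.

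Papaspiliopoulos, O., Roberts, G. O. & Sköld, M. (2007). A general framework for the parametrization of hierarchical models. *Statist. Sci.* **22**, 59–73.

Seppäläinen, T. (2012). Scaling for a one-dimensional directed polymer with boundary conditions. *Ann. Prob.* **40**, 19–73. Corrected version, arXiv:0911.2446.

Yu, Y. & Meng, X.-L. (2011). To center or not to center: that is not the question—an ancillarity–sufficiency interweaving strategy (ASIS) for boosting MCMC efficiency. *J. Comp. Graph. Statist.* **20**, 531–70.
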